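\documentclass[a4paper,fleqn,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ed}{\mathop{}\!\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\pge}{\succcurlyeq}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\lspan}{span}

\title{Relative submajorization of dominated families\\ on von Neumann algebras}
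\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bunth and Vrana characterized asymptotic relative submajorization between pairs of families of positive definite matrices by explicit monotones, provided that the second family of each pair is commutative. We remove both the commutativity assumption and the restriction to finite dimension. Our pairs consist of normal positive functionals on arbitrary von Neumann algebras and satisfy a domination and continuity condition that is automatic for continuous families of positive definite matrices. We characterize the asymptotic relation, and catalytic transformations up to an arbitrarily small loss, by single-copy monotones defined through complex interpolation. For a fixed initial pair and finite index sets, one subexponential overhead works for all targets with a given domination constant, whatever their dimension. As applications, we obtain formulas for equivariant transformations and for the strong converse exponent of composite hypothesis testing. The latter needs no domination assumption when the hypotheses are finite sets of normal states or compact sets of density operators on a separable Hilbert space.
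\end{abstract}

\section{Introduction}

Relative submajorization, introduced by Renes \cite{Renes}, asks for a single trace-nonincreasing operation that meets a lower bound and an upper bound at the same time. Bunth and Vrana \cite{BV} extended it to continuous families of positive definite matrices $\rho(x)$ and $\sigma(y)$, indexed by compact spaces $X$ and $Y$. In their setting $(\rho,\sigma)\pge(\rho',\sigma')$ means that some completely positive trace-nonincreasing map $T$ satisfies $T(\rho(x))\ge\rho'(x)$ and $T(\sigma(y))\le\sigma'(y)$ for all $x$ and $y$. Composite hypothesis testing and transformations under a symmetry constraint are special cases.

The main theorem of \cite{BV}, which extends \cite{PVW,BVboxes}, concerns the asymptotic relation $(2^{o(n)}\rho^{\otimes n},\sigma^{\otimes n})\pge(\rho'^{\otimes n},\sigma'^{\otimes n})$. If the matrices $\sigma(y)$ commute with each other, and so do the $\sigma'(y)$, then this relation holds exactly when none of the quantities
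\begin{equation}\label{eq:BV}
\widetilde Q_\alpha\Big(\rho(x)\Big\|\exp\int_Y\ln\sigma\ed\gamma\Big),\qquad
\widetilde Q_\alpha(A\|B)=\Tr\big(B^{\frac{1-\alpha}{2\alpha}}AB^{\frac{1-\alpha}{2\alpha}}\big)^\alpha,
\end{equation}
increases. Here $\alpha\ge1$, $x\in X$, and $\gamma$ is a probability measure on $Y$. Strict inequalities, including the limiting case $\alpha=\infty$, imply a catalytic transformation. For noncommuting families, \cite{BV} gives an implicit characterization and necessary conditions built from matrix geometric means.

These means are now well understood. Frenkel, Mosonyi, Vrana and Weiner \cite{FMVW} settled the case of two variables. Roy \cite{Roy} showed that in general they are the limits of means obtained by complex interpolation on a circle, as part of a classification of additive quantum R\'enyi divergences. He works in finite dimension and lists the extension to von Neumann algebras among the remaining questions. Vrana \cite{Vrana} extended the semiring method to approximately geometric sequences, with an application to classical Markov hypotheses. For operator algebras, the closest results that we know concern the strong converse exponent for two states, where $X$ and $Y$ are points and the target is one-dimensional \cite{Mosonyi,HM,JL}.

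In this paper both pairs consist of normal functionals on arbitrary von Neumann algebras, and nothing is assumed to commute. We require the pairs to be \emph{dominated}: the families are continuous in the Thompson metric, and every member of a pair is bounded by a constant multiple of each $\sigma(y)$ of that pair. All pairs considered in \cite{BV} have this property. Let $p_n$ be the supremum of the numbers $p$ with $(\rho^{\otimes n},\sigma^{\otimes n})\pge(p\rho'^{\otimes n},\sigma'^{\otimes n})$. We prove (Theorem~\ref{thm:main}) that for dominated pairs
\begin{equation}\label{eq:intro}
\lim_{n\to\infty}p_n^{1/n}=\inf_{x,\phi}\frac{f_\phi(\rho(x),\sigma)}{f_\phi(\rho'(x),\sigma')}.
\end{equation}
Here $\phi$ labels the points of the unit circle by finitely many elements of $Y$ and one extra symbol, and $f_\phi$ is the square of an interpolation norm of a vector representing $\rho(x)$. It involves a single copy of the system. For matrices,
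\begin{equation}\label{eq:intromatrix}
f_\phi(\rho(x),\sigma)=\big\|M_\phi^{-1/2}\rho(x)M_\phi^{-1/2}\big\|_\alpha,
\end{equation}
where $1/\alpha$ is the measure of the set carrying the extra symbol and $M_\phi$ is the interpolation mean of the $\sigma(y)$ and the identity. These are the means that appear in \cite{Roy}, and they go back to \cite{WM,CCRSW}. For commuting $\sigma$, \eqref{eq:intromatrix} is the $\alpha$th root of \eqref{eq:BV}.

It follows from \eqref{eq:intro} that the $f_\phi$ characterize the asymptotic relation between dominated pairs, as well as catalytic transformations up to an arbitrarily small loss. Moreover, for a fixed initial pair the convergence is uniform in the target in the following sense: when $X$ and $Y$ are finite, the overhead $2^{o(n)}$ can be chosen to depend on the target only through its domination constant. This is a strengthening even for matrices, since the dimension of the target may then grow arbitrarily fast with $n$.

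The proof in \cite{BV} combines the theory of preordered semirings with pinching. Pinching requires a common eigenbasis of the $\sigma(y)$, and its cost depends on the dimension. We use neither tool. The central step is to show that one finite dimensional space of vectors and one of functionals approximate $f_\phi$ from above and below, for all $\phi$ simultaneously. A holomorphic extension argument then gives linear maps between tensor powers of these spaces, and we convert them into completely positive maps at a polynomial cost. A passage between tensor inequalities and analytic discs is also used in \cite{Roy}, and holomorphic extension was applied to norms on symmetric powers by Finski \cite{Finski}.

Section~\ref{sec:prelim} recalls the tools from operator algebras and complex analysis. In Section~\ref{sec:monotones} we define the monotones, Section~\ref{sec:approx} contains the approximation result, and in Section~\ref{sec:transformations} we construct the transformations and prove \eqref{eq:intro}. Section~\ref{sec:applications} treats initial pairs that are not dominated, equivariant transformations and hypothesis testing.

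\section{Preliminaries}\label{sec:prelim}

Inner products are linear in the second argument. A prime never denotes a commutant. For von Neumann algebras $\M$ and $\N$, a \emph{subchannel} $T:\M_*\to\N_*$ is a map $T(\psi)=\psi\circ\Phi$, where $\Phi:\N\to\M$ is normal and completely positive with $\Phi(1)\le1$.

Suppose that $\M$ acts on $\K$ with a cyclic and separating vector $\Omega$, and let $B$ be its commutant. For $\eta\in\K$ let $\omega_\eta$ be the functional $a\mapsto\langle\eta,a\eta\rangle$ on $\M$. We use the following standard facts \cite{Takesaki}. Every normal positive functional on $\M$ or on $B$ is a vector functional. The inequality $\omega_\eta\le c^2\omega_\zeta$ holds iff $\eta=b\zeta$ for some $b\in B$ with $\|b\|\le c$. The map $s\mapsto\omega_{s^{1/2}\Omega}$ is an order isomorphism from $B_+$ onto the positive functionals bounded by a multiple of $\omega_\Omega$. Finally, the commutant of a tensor product is the tensor product of the commutants.

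Let $m$ be the normalized Lebesgue measure on the unit circle $\T$, and let $H^p$ be the Hardy spaces. If $k\ge0$ and $\ln k$ is integrable, the outer function $g$ with modulus $k$ is normalized by $g(0)=\exp\int\ln k\ed m$.

Consider a complex vector space $V$ with norms $\|\cdot\|_y$, indexed by a set of labels. A \emph{labelling} is a measurable function $\phi$ from $\T$ to the labels that takes finitely many values. A \emph{disc} in $V$ is a finite sum $F(z)=\sum_jg_j(z)v_j$ with $g_j\in H^2$ and $v_j\in V$. Following the interpolation method of \cite{CCRSW}, put
\begin{equation}\label{eq:interp}
\|v\|_{V,\phi}=\inf\Big\{\exp\int_\T\ln\|F(z)\|_{\phi(z)}\ed m(z)\ \Big|\ F\text{ is a disc in }V,\ F(0)=v\Big\}.
\end{equation}
A linear map that is contractive for every label does not increase \eqref{eq:interp}. In the infimum, the exponential can be replaced by the essential supremum of $\|F(z)\|_{\phi(z)}$. To see this, pass to $g(0)F/g$, where $g$ is outer with modulus $\|F\|_\phi+\delta$, and let $\delta\to0$. In particular, bounded discs suffice. If a bilinear pairing between $G$ and $V$ is contractive for every label, then
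\begin{equation}\label{eq:pairing}
|w(v)|\le\|w\|_{G,\phi}\|v\|_{V,\phi},
\end{equation}
because $\ln|h(0)|\le\int\ln|h|\ed m$ for $h\in H^1$. The norm dual to $\|\cdot\|_y$ is written $\|\cdot\|^\circ_y$.

We need three results from several complex variables.

\begin{theorem}\label{thm:scv}\leavevmode
\begin{enumerate}
\item\label{it:poletsky} \textup{(Poletsky \cite{Poletsky})} Let $\psi:\C^d\to[-\infty,\infty)$ be upper semicontinuous. Let $P(v)$ be the infimum of $\int\psi\circ F\ed m$ over the maps $F$ into $\C^d$ that are holomorphic near the closed unit disc and satisfy $F(0)=v$. Then $P$ is plurisubharmonic or identically $-\infty$.
\item\label{it:cartan} \textup{(Cartan, see \cite{Hormander})} For such a function $P$ the open set $O=\{P<0\}$ is pseudoconvex. If $\Lambda$ is a linear subspace, then every holomorphic function on $\Lambda\cap O$ extends holomorphically to $O$.
\item\label{it:leray} \textup{(Cauchy--Leray formula, see \cite[Chapter IV]{Range})} Let $D\ni0$ be a bounded convex domain in $\C^d$ with smooth boundary, and let $\Psi$ be holomorphic near $\overline D$. Then $\Psi(v)=\int(1-\ell(v))^{-d}\ed\nu(\ell)$ on $D$, where $\nu$ is a finite complex measure on the set of linear functionals that do not take the value $1$ on $D$.
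\end{enumerate}
\end{theorem}

\section{Relative submajorization of dominated families}

\subsection{Pairs of families and their monotones}\label{sec:monotones}

Fix nonempty compact Hausdorff spaces $X$ and $Y$. A \emph{pair} $(\rho,\sigma)$ on $\M$ consists of maps from $X$ and from $Y$ to the nonzero normal positive functionals on $\M$. Direct sums, tensor products and inequalities are understood pointwise. For a pair $(\rho',\sigma')$ on $\N$, we write $(\rho,\sigma)\pge(\rho',\sigma')$ if a subchannel $T$ satisfies $T(\rho)\ge\rho'$ and $T(\sigma)\le\sigma'$. The Thompson distance of two positive functionals is the infimum, possibly infinite, of the $\lambda\ge0$ with $e^{-\lambda}\psi_1\le\psi_2\le e^\lambda\psi_1$.

\begin{definition}
A pair is \emph{dominated}, with constant $\kappa$, if $\rho$ and $\sigma$ are continuous for the Thompson distance and
\begin{equation}
\rho(x)\le\kappa\sigma(y),\qquad\sigma(y')\le\kappa\sigma(y),\qquad\sigma(y)(1)\le\kappa
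\end{equation}
for all $x\in X$ and $y,y'\in Y$. A nonempty collection of pairs, possibly on different algebras, is \emph{uniformly dominated} if one $\kappa$ works for all of them and the maps are equicontinuous.
\end{definition}

For finite $X$ and $Y$ the continuity conditions are empty. Note that $\rho(x)$ need not be faithful.

In a dominated pair the $\sigma(y)$ have a common support $e$. The pair and its restriction to $e\M e$ relatively submajorize each other, so we may assume that the $\sigma(y)$ are faithful. Fix $y_0\in Y$, let $(\K,\Omega)$ be the GNS representation of $\sigma(y_0)$, and let $B$ be the commutant. Then $\sigma(y)=\omega_{s_y^{1/2}\Omega}$ with $s_y\in B$ and $\kappa^{-1}\le s_y\le\kappa$.

Our set of labels is $Y_\bullet=Y\sqcup\{\bullet\}$. The extra label accounts for the condition $\Phi(1)\le1$. For $\eta=b\Omega\in B\Omega$ put
\begin{equation}\label{eq:norms}
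\|\eta\|_y=\inf\{c\ge0\mid\omega_\eta\le c^2\sigma(y)\}=\|bs_y^{-1/2}\|\quad(y\in Y),\qquad\|\eta\|_\bullet=\|\eta\|.
\end{equation}
For $\chi\in\K$ we write $\|\chi\|^\circ_y$ for the dual norm of the functional $\langle\chi,\cdot\rangle$. Thus $\|\chi\|^\circ_\bullet=\|\chi\|$, and for $y\in Y$ the number $\|\chi\|_y^\circ$ is the norm of the normal functional $b\mapsto\langle\chi,bs_y^{1/2}\Omega\rangle$ on $B$. On a tensor product of two pairs, both $\|\cdot\|_y$ and $\|\cdot\|_y^\circ$ are therefore multiplicative on product vectors.

\begin{definition}
For a dominated pair, $x\in X$ and a labelling $\phi:\T\to Y_\bullet$, let
\begin{equation}
f_\phi(\rho(x),\sigma)=\|\xi\|_{B\Omega,\phi}^2,\qquad\text{where }\omega_\xi=\rho(x).
\end{equation}
We write $\theta_\phi=m(\{\phi=\bullet\})$.
\end{definition}

This is a version for families of the interpolation approach to the sandwiched R\'enyi divergences \cite{Jencova}. The value is homogeneous of degree one in $\rho(x)$, and it is positive by \eqref{eq:pairing} applied to $\langle\xi,\cdot\rangle$. The next proof, applied to the identity map, also shows that it does not depend on the choice of $y_0$ and $\xi$.

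\begin{proposition}\label{prop:monotone}
If two dominated pairs satisfy $(\rho,\sigma)\pge(\rho',\sigma')$, then $f_\phi(\rho(x),\sigma)\ge f_\phi(\rho'(x),\sigma')$ for all $x$ and $\phi$.
\end{proposition}
\begin{proof}
Let $\Phi=W^*\pi(\cdot)W$ be a Stinespring dilation of the map that defines $T$, so that $\|W\|\le1$. Since $\omega_{\xi'}\le T(\omega_\xi)$, the map $\pi(a)W\xi\mapsto a\xi'$ is a contraction. Extended by zero on the orthogonal complement, it gives a contraction $C$ with $C\pi(a)=aC$ for $a\in\N$. Then $CW\xi=\xi'$, and $\omega_{CW\eta}\le T(\omega_\eta)$ for every $\eta$. Hence $CW$ maps $B\Omega$ into $B'\Omega'$ and is contractive for every label.
\end{proof}

For matrices the infimum can be evaluated. Identify functionals with their densities and put $\sigma(\bullet)=I$. By the Wiener--Masani theorem \cite{WM}, there is a matrix function $A$ such that $A$ and $A^{-1}$ have entries in $H^\infty$ and $A(z)A(z)^*=\sigma(\phi(z))$ almost everywhere on $\T$. Let $M_\phi=A(0)A(0)^*$.

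\begin{proposition}\label{prop:matrix}
On a matrix algebra, \eqref{eq:intromatrix} holds with the Schatten norm of order $\alpha=1/\theta_\phi\in[1,\infty]$.
\end{proposition}
\begin{proof}
Take for $\K$ the space of matrices with the Hilbert--Schmidt norm. Then $\xi=\rho(x)^{1/2}$ and $\|\eta\|_y=\|\sigma(y)^{-1/2}\eta\|_\infty$ for $y\in Y$. Write a disc as $F=AC$. The norm $\|F(z)\|_{\phi(z)}$ equals $\|C(z)\|_2$ where $\phi=\bullet$ and $\|C(z)\|_\infty$ elsewhere. The constraint is $C(0)=C_0:=A(0)^{-1}\rho(x)^{1/2}$, and we must show that the infimum is $\|C_0\|_{2\alpha}$. For $\theta_\phi=0$ this follows from the constant disc and the subharmonicity of $\ln\|C(z)\|_\infty$.

Otherwise let $h$ be the analytic function whose real part is the Poisson integral of the indicator of $\{\phi=\bullet\}$, with $h(0)=\theta_\phi$. Write $C_0=U|C_0|$ and $S=\Tr|C_0|^{2\alpha}$, and take powers on the support. The disc $U|C_0|^{\alpha h(z)}$ gives the value $S^{1/(2\alpha)}$. The disc $W(z)=|C_0|^{\alpha(2-h(z))}U^*$ has Hilbert--Schmidt norm $S^{1/2}$ where $\phi=\bullet$ and trace norm $S$ elsewhere, and $\Tr W(0)C_0=S$. The matching lower bound now follows from \eqref{eq:pairing}.
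\end{proof}

If the $\sigma(y)$ commute, then $A$ can be taken diagonal, and $M_\phi=\exp\int\ln\sigma(\phi(z))\ed m(z)$. For $1<\alpha<\infty$, the power $f_\phi^\alpha$ is then \eqref{eq:BV}, with $\gamma$ the distribution of $\phi$ conditioned on $\phi\ne\bullet$.

\subsection{Uniform finite dimensional approximation}\label{sec:approx}

In this subsection $X$ is a point, $Y$ is finite, and $(\rho_i,\sigma_i)_{i\in I}$ is a uniformly dominated collection. Write $\rho_i=\omega_{R_i\Omega_i}$ with $R_i\in B_i$. We treat the whole collection at once in the von Neumann algebra $B=\prod_iB_i$ of bounded families, which contains $R=(R_i)_i$ and $s_y=(s_{y,i})_i$. For $b\in B$ define
\begin{equation}
\Gamma_y(b)=bs_y^{-1}b^*\quad(y\in Y),\qquad\Gamma_\bullet(b)=\big(\|b_i\Omega_i\|^2\,1\big)_{i\in I}.
\end{equation}
These are positive Hermitian forms with values in $B$. For $y\in Y_\bullet$ put
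\[
\|b\|_y=\|\Gamma_y(b)\|^{1/2}=\sup_i\|b_i\Omega_i\|_y.
\]
For every label and all $a,b\in B$ we have
\begin{equation}\label{eq:module}
\|ab\|_y^2\le\|a\Gamma_y(b)a^*\|\le\|a\|^2\|b\|_y^2,\qquad\|b\|_y^2\le\kappa\|b\|^2.
\end{equation}
For $y=\bullet$ the first inequality follows from $\|a_ib_i\Omega_i\|\le\|a_i\|\|b_i\Omega_i\|$.

Let $B^\circ$ be the space of functionals $b\mapsto\sum_i\langle\chi_i,b_i\Omega_i\rangle$ with finitely many nonzero $\chi_i$. All the dual norms are finite on $B^\circ$. Since $\Omega_i$ is separating for $B_i$, this space is dense in the predual $B_*$. For finite dimensional subspaces $E\subseteq B$ containing $R$ and $0\ne G\subseteq B^\circ$, put
\begin{equation}
u(E,\phi)=\|R\|_{E,\phi},\qquad l(G,\phi)=\sup_{w\in G\setminus\{0\}}\frac{|w(R)|}{\|w\|_{G,\phi}},
\end{equation}
where $G$ carries the dual norms. Then
\begin{equation}\label{eq:sandwich}
l(G,\phi)\le\sup_if_\phi(\rho_i,\sigma_i)^{1/2}\le u(E,\phi).
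\end{equation}
The second inequality follows by projecting a disc to one coordinate. For the first, note that $G$ involves finitely many coordinates. Choose in each of them a disc with nearly optimal essential supremum, put zero in the others, and apply \eqref{eq:pairing}.

Our aim is to make \eqref{eq:sandwich} nearly tight with $E$ and $G$ independent of $\phi$. To this end, fix a family of labellings $(\phi_\iota)$ and an ultrafilter $\U$ on its index set, and let
\begin{equation}
u_\U=\inf_E\lim_\U u(E,\phi_\iota),\qquad l_\U=\sup_G\lim_\U l(G,\phi_\iota).
\end{equation}
Constant discs and \eqref{eq:sandwich} show that $0<l_\U\le u_\U<\infty$.

Let $\mathcal L$ be the Hilbert space ultrapower of $L^2(\T)$. Let $\mathcal A_0\subseteq\mathcal A\subseteq\mathcal L$ be the ultrapowers of $zH^2\subseteq H^2$, and let $P_y$ be the projection on $\mathcal L$ given by the indicators of the sets $\{\phi_\iota=y\}$. We identify $\mathcal L$ with its dual through the bilinear pairing $\lim_\U\int g_\iota h_\iota\ed m$. The annihilator of $\mathcal A_0$ is then $\mathcal A$, because the Riesz projection acts coordinatewise.

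Let $\mathcal F=1\otimes R+\mathcal A_0\odot B$, where $\odot$ is the algebraic tensor product. An element $F\in\mathcal F$ is represented by an $L^2$-bounded family of discs $F_\iota$ in a fixed finite dimensional subspace of $B$, with $F_\iota(0)=R$. Define
\begin{equation}
\Gamma(F)=\lim_\U\int_\T\Gamma_{\phi_\iota(z)}(F_\iota(z))\ed m(z)\in B_+.
\end{equation}
The limit is taken in a finite dimensional space, and $\Gamma$ is convex for the operator order.

The quantity $\|\Gamma(F)\|$ is the norm of an average, while $u$ involves an average of norms. The first lemma passes from one to the other without any loss. The factor $2(1+H)^{-1}$ in its proof is an operator version of a device used to write $H^2$ functions as quotients of bounded ones (see \cite{AHMR}).

\begin{lemma}\label{lem:upper}
For every $F\in\mathcal F$ we have $u_\U^2\le\|\Gamma(F)\|$.
\end{lemma}
\begin{proof}
Let $\lambda>\|\Gamma(F)\|^{1/2}$ and $\delta>0$. Divide $F_\iota$ by $\lambda$, and then multiply the new $F_\iota$ by the outer function with modulus $\min\{1,N/\|F_\iota\|\}$. The value of this function at $0$ is at least $\exp(-N^{-2}\int\|F_\iota\|^2\ed m)$. For a large $N$ and $\U$-almost all $\iota$, we obtain discs, again denoted by $F_\iota$, in a fixed finite dimensional space $E_0\ni R$ such that
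\[
\|F_\iota(z)\|\le N,\qquad F_\iota(0)=c_\iota R/\lambda\ \text{ with }c_\iota\ge e^{-\delta},\qquad\int A_\iota\ed m\le1,
\]
where $A_\iota(z)=\Gamma_{\phi_\iota(z)}(F_\iota(z))$. The functions $A_\iota$ are uniformly bounded and take values in a fixed finite dimensional self-adjoint subspace $\mathcal S\ni1$ of $B$. From their Fourier coefficients form
\[
H_\iota(z)=1+2\sum_{k\ge1}\widehat{A_\iota}(k)z^k.
\]
By the theorem of M.~Riesz, the coordinates of $H_\iota$ in $\mathcal S$ belong to $H^p$ for every $p<\infty$. The integrals $\int\|H_\iota\|^2\ed m$ are bounded uniformly in $\iota$. On $\T$ we have $\re H_\iota=A_\iota+1-\int A_\iota\ed m\ge A_\iota\ge0$. Put $K_\iota=2(1+H_\iota)^{-1}$. The identity
\[
(1+H)(1+H)^*-4\re H=(1-H)(1-H)^*
\]
gives $K_\iota A_\iota K_\iota^*\le1$. By \eqref{eq:module},
\begin{equation}\label{eq:pointwise}
\|K_\iota(z)F_\iota(z)\|_{\phi_\iota(z)}\le1\quad\text{almost everywhere on }\T.
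\end{equation}

To stay in a finite dimensional space, we replace $K_\iota$ by a polynomial in $H_\iota$. Let $h(\zeta)=2\int_0^te^{-s(1+\zeta)}\ed s$, and let $h_j$ be its Taylor polynomial of degree $j$ at $0$. If $\re H\ge0$, then $\|e^{-sH}\|\le1$ for $s\ge0$, and therefore
\[
\|h_j(H)-2(1+H)^{-1}\|\le2e^{-t}+r_j(\|H\|),\qquad r_j(v)=2\sum_{k>j}\frac{(tv)^k}{k!}.
\]
With $N'=\sqrt\kappa N$, it follows from \eqref{eq:module} and \eqref{eq:pointwise} that
\begin{equation}\label{eq:logbound}
\ln\|h_j(H_\iota)F_\iota\|_{\phi_\iota}\le2N'e^{-t}+\ln\big(1+N'r_j(\|H_\iota\|)\big).
\end{equation}
For fixed $t$, the functions $\ln(1+N'r_j(v))$ tend to zero locally uniformly as $j\to\infty$, and they are bounded by $\ln(1+2N')+tv$. After division by $1+v^2$ they therefore tend to zero uniformly on $[0,\infty)$. Choose first $t$ and then $j$, independently of $\iota$, so that the integral of \eqref{eq:logbound} is at most $\delta$ and $h_j(1)\ge e^{-\delta}$.

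Now $h_j(H_\iota)F_\iota$ is a disc in the fixed space $E=\lspan(\mathcal S^jE_0)$, and its value at $0$ is $h_j(1)c_\iota R/\lambda$. Hence $u(E,\phi_\iota)\le e^{3\delta}\lambda$ for $\U$-almost all $\iota$.
\end{proof}

The second lemma rests on Hilbert space duality. The dual solution may involve functionals that are not normal, and we correct this by an argument of local reflexivity type \cite{LR}.

\begin{lemma}\label{lem:lower}
For every state $\mu$ on $B$, normal or not, $\inf_{F\in\mathcal F}\mu(\Gamma(F))\le l_\U^2$.
\end{lemma}
\begin{proof}
Denote the infimum by $d^2$. We may assume $d>0$. Fix $\delta>0$.

\emph{The dual solution.} Let $q_y=\mu\circ\Gamma_y$, and use the same letter for the associated sesquilinear form. Let $Z$ be the Hilbert space obtained from $B$ and the form $\sum_{y\in Y_\bullet}q_y$ by separation and completion. Write $q_y(b)=\langle b,Q_yb\rangle$, where the $Q_y$ are positive operators on $Z$ with sum $1$. For $y\in Y$, the operator $Q_y$ lies between two positive multiples of $1-Q_\bullet$, because $\kappa^{-1}\le s_y\le\kappa$. Consequently the operators
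\[
\bQ=\sum_{y\in Y_\bullet}P_y\otimes Q_y,\qquad\bQ_0=(1-P_\bullet)\otimes(1-Q_\bullet)+P_\bullet\otimes Q_\bullet
\]
on $\mathcal L\otimes Z$ are bounded by multiples of each other. Moreover $\mu(\Gamma(F))=\|\bQ^{1/2}F\|^2$.

For a functional $W$ on $\mathcal L\otimes Z$, let $|W|$ be the least $c$ such that $|W(F)|\le c\|\bQ^{1/2}F\|$ for all $F$. Let $g$ be the unit vector in the direction of the point of least norm in the closure of $\bQ^{1/2}\mathcal F$. Then $W=\langle g,\bQ^{1/2}\,\cdot\,\rangle$ vanishes on $\mathcal A_0\otimes Z$ and satisfies $|W|\le1$ and $W(1\otimes R)=d$.

\emph{Reduction to finite rank.} The norm $|\cdot|$ is equivalent to the one defined by $\bQ_0$, and $W=\langle g_0,\bQ_0^{1/2}\,\cdot\,\rangle$ for some $g_0$. For $0<t<1/2$, let $Z_0$, $Z_t$ and $Z_1$ be the spectral subspaces of $Q_\bullet$ for $\{0\}$, $[t,1-t]$ and $\{1\}$. The projection $\Pi$ onto their sum commutes with $Q_\bullet$ and tends strongly to $1$ as $t\to0$. Hence $W\circ(1\otimes\Pi)\to W$ in $|\cdot|$.

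With an arbitrarily small further error, each of the three subspaces can be replaced by a finite dimensional subspace. For $Z_0$ and $Z_1$ this holds because the projection onto any of their subspaces commutes with $Q_\bullet$. For $Z_t$ it holds because $\bQ_0\ge t$ on $\mathcal L\otimes Z_t$, so that approximation in the Hilbert space norm is enough. We obtain finitely many orthonormal vectors $e_j$, each in one of the three subspaces, and a functional
\[
W_1=\sum_jg_j\otimes w_j,\qquad w_j=\langle e_j,\cdot\rangle,\qquad g_j=W(\cdot\otimes e_j)\in\mathcal A,
\]
with $|W_1|\le1+\delta$ and $|W_1(1\otimes R)|\ge d-\delta$.

For $y\in Y$ let $G_y$ be spanned by the $w_j$ with $e_j\notin Z_1$, and let $G_\bullet$ be spanned by those with $e_j\notin Z_0$. For every label, the elements of $G_y$ are bounded with respect to $q_y^{1/2}$, and we give $G_y$ the dual Hilbert norm $|\cdot|_y$. If $w_j\notin G_y$, then $Q_ye_j=0$, and so $P_yg_j=0$. Thus
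\begin{equation}\label{eq:dualsum}
\sum_{y\in Y_\bullet}\Big\|\sum_{j:\,w_j\in G_y}P_yg_j\otimes w_j\Big\|^2_{\mathcal L\otimes G_y}=|W_1|^2\le(1+\delta)^2.
\end{equation}

\emph{Passage to $B^\circ$.} We claim that for each label the inclusion $G_y\to B^*$ is a pointwise weak* limit of linear contractions $J_y:(G_y,|\cdot|_y)\to(B^\circ,\|\cdot\|_y^\circ)$. Approximate an orthonormal basis of $G_y$ by functionals $q_y(b_k,\cdot)$ with $b_k\in B$. Then approximate $\mu$ in the weak* topology by a normal state $\tilde\mu$ supported on finitely many coordinates, and put $\tilde q_y=\tilde\mu\circ\Gamma_y$. Send the $k$th basis element to the normal functional $\tilde q_y(b_k,\cdot)$. The matrix $(\tilde q_y(b_k,b_{k'}))$ is as close to the identity as we wish, and $\tilde q_y(b)\le\|b\|_y^2$. The norm of this map therefore exceeds $1$ by an arbitrarily small amount at most. For $y=\bullet$ its range is in $B^\circ$. For $y\in Y$, the norm $\|\cdot\|^\circ_y$ is equivalent to that of $B_*$, so a small perturbation moves the range into $B^\circ$. Rescaling proves the claim.

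Choose the maps $J_y$ along a common net. Whenever $w_j\in G_y\cap G_{y'}$, the difference $J_yw_j-J_{y'}w_j$ tends to zero weakly in $B_*$. By Mazur's theorem, convex combinations of the tuples $(J_y)_y$ make these finitely many differences arbitrarily small in norm, while $(J_yw_j)(R)$ stays arbitrarily close to $w_j(R)$. Define a linear map $J$ by $Jw_j=J_\bullet w_j$ if $w_j\in G_\bullet$, and $Jw_j=J_{y_0}w_j$ otherwise. It equals $J_\bullet$ on $G_\bullet$ and is close to $J_y$ on $G_y$ for $y\in Y$. We can therefore arrange that
\[
\|Jw\|_y^\circ\le(1+\delta)|w|_y\qquad(y\in Y_\bullet,\ w\in G_y),
\]
with $(Jw_j)(R)$ as close to $w_j(R)$ as we wish.

Finally, represent $g_j$ by functions $g_{j,\iota}\in H^2$, and consider the discs $W_\iota=\sum_jg_{j,\iota}Jw_j$ in the range $G$ of $J$. On $\{\phi_\iota=y\}$ the terms with $w_j\notin G_y$ tend to zero in $L^2$. By \eqref{eq:dualsum} and the choice of $J$,
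\[
\lim_\U\int\big(\|W_\iota\|^\circ_{\phi_\iota}\big)^2\ed m\le(1+\delta)^4,\qquad\lim_\U|W_\iota(0)(R)|\ge d-2\delta.
\]
Jensen's inequality gives $l_\U\ge(d-2\delta)/(1+\delta)^2$, and $\delta$ was arbitrary.
\end{proof}

\begin{proposition}\label{prop:approx}
For every $\epsilon>0$ there are finite dimensional subspaces $E\subseteq B$ and $G\subseteq B^\circ$ such that $u(E,\phi)\le e^\epsilon l(G,\phi)$ for every labelling $\phi$.
\end{proposition}
\begin{proof}
Suppose not, and choose for each $\iota=(E,G)$ a labelling $\phi_\iota$ that violates the inequality. These indices are directed by inclusion. Let $\U$ be an ultrafilter that contains all tails. Since $u$ decreases with $E$ and $l$ increases with $G$, we have $u_\U\ge e^\epsilon l_\U>l_\U$.

The set $\mathcal C=\{b\in B\mid b\ge\Gamma(F)\text{ for some }F\in\mathcal F\}$ is convex. By Lemma~\ref{lem:upper} it is disjoint from the open ball of radius $u_\U^2$. The Hahn--Banach theorem gives a self-adjoint functional $\mu$ of norm one with $\mu\ge u_\U^2$ on $\mathcal C$. As $\mathcal C+B_+\subseteq\mathcal C$, this functional is positive, hence a state. Lemma~\ref{lem:lower} now gives $u_\U\le l_\U$, a contradiction.
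\end{proof}

\begin{corollary}\label{cor:mult}
For arbitrary compact $X$ and $Y$, each $f_\phi$ is multiplicative under tensor products of dominated pairs.
\end{corollary}
\begin{proof}
Only one point of $X$ and finitely many points of $Y$ are involved. Tensor products of bounded discs show that $f_\phi$ is submultiplicative. For the converse, apply Proposition~\ref{prop:approx} to each of the two pairs. This gives bounded discs of vector functionals for which \eqref{eq:pairing} is nearly an equality. Since the dual norms are multiplicative, \eqref{eq:pairing} applied to their tensor product gives supermultiplicativity.
\end{proof}

\subsection{Asymptotic and catalytic transformations}\label{sec:transformations}

We first solve a linear version of the problem in finite dimension.

\begin{proposition}\label{prop:linear}
Let $V$ and $V'$ be finite dimensional spaces with norms indexed by the same finite set. Let $v\in V$ and $v'\in V'$ be nonzero, and suppose that $\|v'\|_{V',\phi}\le\|v\|_{V,\phi}$ for every labelling $\phi$. Put $d=\dim V+\dim V'$ and $D_n=2(n+1)^d+1$. For every $\epsilon>0$ and all sufficiently large $n$, there is a linear map $t:V^{\otimes n}\to V'^{\otimes n}$ with $tv^{\otimes n}=e^{-\epsilon n}v'^{\otimes n}$ that has, for each label $y$, a decomposition
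\begin{equation}
t=\sum_{j=1}^{D_n}b_{y,j}^{\otimes n}\otimes w_{y,j}^{\otimes n},\qquad\|b_{y,j}\|_y\le1,\quad\|w_{y,j}\|^\circ_y\le1,
\end{equation}
with $b_{y,j}\in V'$ and $w_{y,j}\in V^*$.
\end{proposition}
\begin{proof}
On $V\times V'^*$ consider $\psi(a,\beta)=\min_y\ln(\|a\|_y\|\beta\|^\circ_y)$, and let $P\le\psi$ be its envelope from Theorem~\ref{thm:scv}\ref{it:poletsky}. Along the boundary of a disc, a measurable choice of the minimizing label is a labelling. For $\lambda\in\C$, the hypothesis and \eqref{eq:pairing} therefore give
\[
P(\lambda v,\beta)\ge\inf_\phi\ln\big(|\lambda|\,\|v\|_{V,\phi}\|\beta\|_{V'^*,\phi}\big)\ge\ln|\lambda\beta(v')|.
\]
Hence $(\lambda v,\beta)\mapsto(1-\lambda\beta(v'))^{-1}$ is holomorphic on the intersection of $\C v\times V'^*$ with $O=\{P<0\}$. Extend it to a holomorphic function $\Psi$ on $O$ by Theorem~\ref{thm:scv}\ref{it:cartan}. The part of bidegree $(n,n)$ in the Taylor series of $\Psi$ at $0$ is $\beta^{\otimes n}(t_na^{\otimes n})$ for a unique $t_n\in\mathrm{Sym}^n(V')\otimes\mathrm{Sym}^n(V^*)$. Restriction to $\C v\times V'^*$ shows that $t_nv^{\otimes n}=v'^{\otimes n}$.

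Fix a label $y$, and choose $0<r<1$ with $r^{-2}<e^\epsilon$. The set $O$ contains the ball $O_y=\{\|a\|_y<1,\ \|\beta\|^\circ_y<1\}$. Apply Theorem~\ref{thm:scv}\ref{it:leray} to a smooth convex domain that contains $rO_y$ and has its closure in $O_y$. The functionals that occur have modulus less than $1$ on the balanced set $rO_y$. They are thus of the form $(a,\beta)\mapsto w(a)+\beta(b)$ with $\|w\|_y^\circ+\|b\|_y\le1/r$. Expanding the kernel gives
\[
t_n=\binom{2n+d-1}{d-1}\binom{2n}{n}\int b^{\otimes n}\otimes w^{\otimes n}\ed\nu,\qquad\binom{2n}{n}\big(\|b\|_y\|w\|_y^\circ\big)^n\le r^{-2n}.
\]
For large $n$, the tensor $t=e^{-\epsilon n}t_n$ therefore lies in the convex hull of the compact balanced set $\{b^{\otimes n}\otimes w^{\otimes n}\mid\|b\|_y\le1,\ \|w\|_y^\circ\le1\}$. This set lies in a space of real dimension at most $D_n-1$. By Carath\'eodory's theorem $D_n$ terms suffice, and their coefficients can be absorbed into the vectors.
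\end{proof}

The next step turns such a linear map into a subchannel.

\begin{proposition}\label{prop:channel}
Let $X$ be a point and $|Y|=k<\infty$. Let $(\omega_\xi,\sigma)$ and $(\omega_{\xi'},\sigma')$ be dominated pairs on $\M$ and $\N$. Suppose that $t:\K\to\K'$ satisfies $t\xi=\lambda\xi'$ with $\lambda>0$, and that for each $y\in Y_\bullet$
\[
t=\sum_{j=1}^D|\eta_{y,j}\rangle\langle\chi_{y,j}|,\qquad\|\eta_{y,j}\|_y\le1,\quad\|\chi_{y,j}\|^\circ_y\le1.
\]
Then there is a subchannel $T$ with
\begin{equation}
T(\sigma)\le\sigma',\qquad T(\omega_\xi)\ge\frac{\lambda^2}{(k+2)D^3}\,\omega_{\xi'}.
\end{equation}
In addition, there is a constant $C$ such that $T(\psi)\le C\psi(1)\sigma'(y)$ for all $y\in Y$ and $\psi\in\M_*^+$.
\end{proposition}
\begin{proof}
For $y\in Y$, the normal functional $b\mapsto\langle\chi_{y,j},bs_y^{1/2}\Omega\rangle$ on the commutant $B$ has norm at most one. Its polar decomposition gives a normal state $\mu_{y,j}$ on $B$ with
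\begin{equation}\label{eq:polar}
|\langle b\chi_{y,j},s_y^{1/2}\Omega\rangle|^2\le\mu_{y,j}(b^*b)\qquad(b\in B).
\end{equation}
Let $\mu_{\bullet,j}$ be the vector functional of $\chi_{\bullet,j}$ on $B$. Add all these functionals, together with a small positive multiple of the vector functionals of all the $\chi_{y,j}$. The sum is the vector functional on $B$ of some $\zeta\in\K$ with $\|\zeta\|^2\le(k+2)D$.

For $\chi$ in the span of the $\chi_{y,j}$, define $a_\chi$ by $a_\chi^*b\zeta=b\chi$ for $b\in B$ and $a_\chi^*=0$ on $(B\zeta)^\perp$. This operator is bounded and commutes with $B$, so $a_\chi\in\M$. It depends antilinearly on $\chi$. Abbreviate $a_{y,j}=a_{\chi_{y,j}}$. By construction $\|a_{\bullet,j}\|\le1$. For $y\in Y$, the vector $a_{y,j}s_y^{1/2}\Omega$ lies in the closure of $B\zeta$, and by \eqref{eq:polar} its inner product with $b\zeta$ has modulus at most $\|b\zeta\|$. Therefore $\sigma(y)(a_{y,j}^*a_{y,j})\le1$.

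The operator $S:\K\to\K\otimes\K'$ given by $Sv=\sum_ja_{y,j}v\otimes\eta_{y,j}$ depends only on $t$, and not on the label $y$. The choice $y=\bullet$ shows that $\|S\|\le D$. Thus
\[
\Phi(c)=D^{-2}S^*(1\otimes c)S=D^{-2}\sum_{j,j'}\langle\eta_{y,j},c\,\eta_{y,j'}\rangle\,a_{y,j}^*a_{y,j'}\qquad(c\in\N)
\]
defines a subchannel $T$. For $y\in Y$ and $\psi\ge0$, the Cauchy--Schwarz inequality gives
\[
T(\psi)\le\frac1D\sum_j\psi(a_{y,j}^*a_{y,j})\,\omega_{\eta_{y,j}}\le\Big(\frac1D\sum_j\psi(a_{y,j}^*a_{y,j})\Big)\sigma'(y).
\]
This proves both upper bounds. Finally, $(\langle\zeta|\otimes1)S\xi=t\xi=\lambda\xi'$, and so $T(\omega_\xi)\ge\lambda^2D^{-2}\|\zeta\|^{-2}\omega_{\xi'}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ and $Y$ be nonempty compact Hausdorff spaces. Let $(\rho,\sigma)$ be a dominated pair and $(\rho_i',\sigma_i')_{i\in I}$ a uniformly dominated collection of pairs, all on arbitrary von Neumann algebras. Put
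\begin{align}
p_n&=\inf_{i\in I}\,\sup\big\{p\ge0\bigm|(\rho^{\otimes n},\sigma^{\otimes n})\pge(p\,\rho_i'^{\otimes n},\sigma_i'^{\otimes n})\big\},\\
c&=\inf_{i,x,\phi}\frac{f_\phi(\rho(x),\sigma)}{f_\phi(\rho_i'(x),\sigma_i')}.
\end{align}
Then $0<p_n\le c^n$ for every $n$, and $\lim_{n\to\infty}p_n^{1/n}=c$.
\end{theorem}
\begin{proof}
Let $\kappa$ be a common domination constant for all the pairs. The subchannels $\psi\mapsto\kappa^{-2n}\psi(1)\sigma_i'(y_0)^{\otimes n}$ show that $p_n\ge(\kappa^{-3}\min_x\rho(x)(1))^n>0$. The bound $p_n\le c^n$ follows from Proposition~\ref{prop:monotone} and Corollary~\ref{cor:mult}.

Fix $\epsilon>0$. By compactness and equicontinuity there are finite sets $X_0\subseteq X$ and $Y_0\subseteq Y$, with $y_0\in Y_0$, such that every point has a representative in $X_0$ or $Y_0$ at which all the maps in question differ from their values at the point by at most $\epsilon$ in the Thompson distance.

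Fix $x\in X_0$ and restrict the pairs to $\{x\}$ and $Y_0$. Proposition~\ref{prop:approx}, applied to the initial pair, gives a space $G$ of vector functionals. Let $V=G^*$ with the dual norms, and let $v\in V$ be evaluation at the vector $\xi$ that represents $\rho(x)$. The same proposition, applied to the targets, gives a subspace $E\subseteq\prod_iB_i'$ that contains $R'=(R_i')_i$. By \eqref{eq:sandwich} and \eqref{eq:pairing}, for every labelling with values in $Y_0\sqcup\{\bullet\}$,
\[
\|R'\|_{E,\phi}\le e^\epsilon c^{-1/2}f_\phi(\rho(x),\sigma)^{1/2}\le e^{2\epsilon}c^{-1/2}\,l(G,\phi)\le e^{2\epsilon}c^{-1/2}\|v\|_{V,\phi}.
\]
Apply Proposition~\ref{prop:linear} with $V'=E$ and $v'=e^{-2\epsilon}c^{1/2}R'$. For all large $n$ it gives a tensor in $E^{\otimes n}\otimes G^{\otimes n}$. Nothing so far depends on $i$.

The map $b\mapsto b_i\Omega_i'$ on $E$ is contractive for every label. It turns this tensor into an operator $\K^{\otimes n}\to\K_i'^{\otimes n}$ that satisfies the hypotheses of Proposition~\ref{prop:channel} for the $n$th powers of the pairs, with $D=D_n$ and $\lambda=e^{-3\epsilon n}c^{n/2}$. We may use one polynomial $D_n$ for all $x\in X_0$. Let $T_{x,i}$ be the resulting subchannels, and put
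\begin{equation}\label{eq:finalmap}
T_i=\frac{e^{-2\epsilon n}}{|X_0|}\sum_{x\in X_0}T_{x,i}.
\end{equation}
Passing from a point to its representative costs a factor $e^{\epsilon n}$ at the input and another at the output. Hence, on all of $Y$ and $X$,
\[
T_i(\sigma^{\otimes n})\le\sigma_i'^{\otimes n},\qquad T_i(\rho^{\otimes n})\ge\frac{e^{-10\epsilon n}c^n}{|X_0|(|Y_0|+2)D_n^3}\,\rho_i'^{\otimes n}.
\]
Thus $\liminf_np_n^{1/n}\ge e^{-10\epsilon}c$ for every $\epsilon>0$.
\end{proof}

\begin{corollary}\label{cor:equivalence}
For dominated pairs $(\rho,\sigma)$ and $(\rho',\sigma')$ the following are equivalent:
\begin{enumerate}
\item\label{it:asym} $(2^{k_n}\rho^{\otimes n},\sigma^{\otimes n})\pge(\rho'^{\otimes n},\sigma'^{\otimes n})$ for all $n$, with some sequence $k_n=o(n)$;
\item\label{it:ineq} $f_\phi(\rho(x),\sigma)\ge f_\phi(\rho'(x),\sigma')$ for all $x\in X$ and all labellings $\phi$;
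\item\label{it:many} for every $\lambda>1$, $(\lambda\rho,\sigma)^{\otimes n}\pge(\rho',\sigma')^{\otimes n}$ for all sufficiently large $n$;
\item\label{it:cat} for every $\lambda>1$ there is a dominated pair $(\tau_1,\tau_2)$ such that
\[
(\lambda\rho\otimes\tau_1,\sigma\otimes\tau_2)\pge(\rho'\otimes\tau_1,\sigma'\otimes\tau_2).
\]
\end{enumerate}
If $X$ and $Y$ are finite, then the sequence in \ref{it:asym} can be chosen to depend only on $(\rho,\sigma)$ and on the domination constant of $(\rho',\sigma')$.
\end{corollary}
\begin{proof}
The first three conditions are equivalent by Theorem~\ref{thm:main}. For \ref{it:many}$\Rightarrow$\ref{it:cat} we use the catalyst of \cite{DFLY}. With $a=(\lambda\rho,\sigma)$ and $b=(\rho',\sigma')$, it is $\bigoplus_{j=0}^{n-1}a^{\otimes j}\otimes b^{\otimes(n-1-j)}$. Its products with $a$ and with $b$ have isomorphic summands, except that the first contains $a^{\otimes n}$ where the second contains $b^{\otimes n}$. The implication \ref{it:cat}$\Rightarrow$\ref{it:ineq} holds because $f_\phi$ is monotone, multiplicative and positive.

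For the last statement, consider all targets that satisfy \ref{it:ineq} and have a given domination constant. A countable subcollection has the same infimum $p_n$ for every $n$, and it is uniformly dominated. Apply Theorem~\ref{thm:main} to it.
\end{proof}

In particular, if the right hand side of \eqref{eq:intro} is greater than $1$, then \ref{it:many} and \ref{it:cat} hold with $\lambda=1$. For positive definite matrices with commuting $\sigma$ and commuting $\sigma'$, the ratio of the monotones extends to a continuous function of $x$ and of a probability measure on $Y_\bullet$, by Proposition~\ref{prop:matrix}. These parameters form a compact space in which the finitely supported measures are dense. Thus \ref{it:ineq} reduces to the conditions \eqref{eq:BV}, and strict inequalities for all $\alpha\in[1,\infty]$, $x$ and $\gamma$ give an infimum greater than $1$. This recovers both parts of the main theorem of \cite{BV}.

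Some questions are not answered by our argument:
\begin{itemize}
\item How fast is the convergence in Theorem~\ref{thm:main}? The proof of Proposition~\ref{prop:approx} gives no bound on the dimensions of $E$ and $G$.
\item Is the convergence also uniform in the initial pair?
\item What replaces \eqref{eq:intro} when the target is not dominated?
\end{itemize}

\section{Applications}\label{sec:applications}

\subsection{Initial pairs that are not dominated}

Call a sequence of dominated pairs $(\rho_j,\sigma_j)$ on $\M$ an \emph{approximating sequence} for a pair $(\rho,\sigma)$ on $\M$ if $(\rho,\sigma)\pge(\rho_j,\sigma_j)$ for all $j$, and $\rho_j\to\rho$ and $\sigma_j\to\sigma$ uniformly in norm. For a dominated pair the constant sequence will do. There are two other basic cases.
\begin{enumerate}[(a)]
\item\label{it:finite} If $X$ and $Y$ are finite, then every pair on every von Neumann algebra has an approximating sequence. Take $\rho_j=\rho$ and $\sigma_j=\sigma+\tau/j$, where $\tau=\sum_x\rho(x)+\sum_y\sigma(y)$.
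\item\label{it:typeI} Let $\rho$ and $\sigma$ be trace norm continuous families of nonzero positive operators on a separable Hilbert space. Choose nonzero finite rank projections $P_j$ that increase to the identity, and apply the subchannels
\[
\psi\mapsto\Big(1-\frac1j\Big)P_j\psi P_j+\frac{\Tr\psi}{j\Tr P_j}P_j.
\]
They are contractions that converge pointwise to the identity, hence uniformly on compact sets. The resulting pairs are positive definite on the range of $P_j$, so their monotones are given by \eqref{eq:intromatrix}.
\end{enumerate}

\begin{theorem}\label{thm:general}
Let $(\rho,\sigma)$ have an approximating sequence $(\rho_j,\sigma_j)$, and let $(\rho',\sigma')$ be dominated. Assume either that $\rho_j=\rho$ for all $j$, or that $\sigma'(y)\le\kappa\rho'(x)$ for some $\kappa$ and all $x,y$. Then, with $p_n$ defined as in \eqref{eq:intro}, both limits below exist and
\begin{equation}\label{eq:general}
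\lim_{n\to\infty}p_n^{1/n}=\lim_{j\to\infty}\inf_{x,\phi}\frac{f_\phi(\rho_j(x),\sigma_j)}{f_\phi(\rho'(x),\sigma')}.
\end{equation}
\end{theorem}
\begin{proof}
Denote the infimum by $c_j$. By Theorem~\ref{thm:main}, $\liminf_np_n^{1/n}\ge c_j$ for every $j$.

For the converse, fix $\epsilon>0$ and apply the construction \eqref{eq:finalmap} with $(\rho',\sigma')$ as both the initial pair and the target. For all large $n$ it gives a subchannel $S$ with $S(\sigma'^{\otimes n})\le\sigma'^{\otimes n}$ and $S(\rho'^{\otimes n})\ge e^{-\epsilon n}\rho'^{\otimes n}$. By the last part of Proposition~\ref{prop:channel} and domination, there is also a constant $C_n$ with $S(\psi)\le C_n\psi(1)\sigma'(y)^{\otimes n}$ for all $\psi\ge0$ and $y\in Y$.

Let $T$ be a subchannel that achieves some $p<p_n$. The Jordan decomposition gives $\pm ST(\psi)\le C_n\|\psi\|\sigma'(y)^{\otimes n}$ for every self-adjoint $\psi$. Under either assumption we obtain, for fixed $n$ and $j\to\infty$,
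\[
ST(\sigma_j^{\otimes n})\le(1+o(1))\sigma'^{\otimes n},\qquad ST(\rho_j^{\otimes n})\ge(pe^{-\epsilon n}-o(1))\rho'^{\otimes n}.
\]
After rescaling $ST$, the upper bound in Theorem~\ref{thm:main} gives $\liminf_jc_j^n\ge pe^{-\epsilon n}$. Hence $\liminf_jc_j\ge\limsup_np_n^{1/n}$.
\end{proof}

\subsection{Equivariant transformations}

Let a compact group $G$ act on $\M$ and $\N$ by automorphisms, with norm continuous orbits in the preduals, and let it act diagonally on tensor powers. To nonzero normal positive functionals $\rho_0,\sigma_0$ associate the orbits $\rho(g)=g\rho_0$ and $\sigma(g)=g\sigma_0$, with $X=Y=G$, and do the same for $\rho_0',\sigma_0'$.

The averaging argument of \cite{BV} carries over. An equivariant subchannel that satisfies the two inequalities at the identity element satisfies them on the orbits. Conversely, if $T$ satisfies them on the orbits, then so does the equivariant subchannel $\psi\mapsto\int_Gg^{-1}T(g\psi)\ed g$. This proves the following.

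\begin{corollary}
Let $p_n$ be the supremum of the $p$ for which an equivariant subchannel satisfies $T(\rho_0^{\otimes n})\ge p\rho_0'^{\otimes n}$ and $T(\sigma_0^{\otimes n})\le\sigma_0'^{\otimes n}$. If both pairs of orbits are dominated, then $\lim_np_n^{1/n}$ is given by \eqref{eq:intro}. If they satisfy the assumptions of Theorem~\ref{thm:general}, then it is given by \eqref{eq:general}.
\end{corollary}

By \ref{it:typeI}, the second case covers arbitrary density operators $\rho_0,\sigma_0$ and any strongly continuous unitary representation on a separable Hilbert space, provided that the target consists of positive definite matrices. By \ref{it:finite}, it also covers arbitrary initial states when $G$ is finite and the target orbits are dominated.

\subsection{Composite hypothesis testing}

Let $\rho$ and $\sigma$ be families of normal states, which represent the null and the alternative hypothesis. Subchannels into $\C$ correspond to tests $0\le A\le1$. For the constant target $(1,2^{-r})$ we therefore have
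\[
p_n=\sup\Big\{\inf_x\rho(x)^{\otimes n}(A)\ \Big|\ 0\le A\le1,\ \sup_y\sigma(y)^{\otimes n}(A)\le2^{-rn}\Big\}.
\]
This is the best probability of correctly accepting the null hypothesis when the type II error is at most $2^{-rn}$. By Proposition~\ref{prop:matrix}, the monotones of the target equal $2^{(1-\theta_\phi)r}$, and Theorem~\ref{thm:general} gives the strong converse exponent.

\begin{corollary}
If $(\rho,\sigma)$ has an approximating sequence, in particular in cases \ref{it:finite} and \ref{it:typeI}, then for every $r\ge0$
\begin{equation}
\lim_{n\to\infty}-\frac1n\log_2p_n=\lim_{j\to\infty}\,\sup_{x,\phi}\big[(1-\theta_\phi)r-\log_2f_\phi(\rho_j(x),\sigma_j)\big].
\end{equation}
For a dominated pair the formula holds with $(\rho,\sigma)$ in place of $(\rho_j,\sigma_j)$ and without the limit in $j$.
\end{corollary}

\end{document}
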